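# Random Matrix Statistics of a Short-Range Andreev Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lattice model of symmetry class C is studied, with one particle and one hole state per site and random nearest-neighbor scattering events at Poisson times. On tori of dimension $d\ge3$, for any sufficiently large but fixed mean number of events per bond, all level correlations at the Fermi energy are proved to converge to those of Altland and Zirnbauer. This part uses Klippel's recent theorems on the classical interchange process. On bounded-degree expanders the number of events need not be large. There, the only possible limits on the scale of the inverse volume are Altland–Zirnbauer processes, with a density that may be random or zero, and the mean density of states determines the limit. The proof shows that rare regions act as Haar-distributed scatterers, while the rest of the sample is controlled by two averages that reduce exactly to classical loops.

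---

The levels of a disordered metal are expected to be correlated like the eigenvalues of a large random matrix, even though its Hamiltonian couples only neighboring sites. For the Wigner–Dyson classes, proofs are beginning to reach such sparse systems. Universality is known for random regular graphs of fixed degree [1] and for finite-volume Anderson models at weak disorder [2]. Delocalization is known in $d\ge3$ for band matrices whose range grows as a power of the volume [3].

Altland and Zirnbauer [4] predicted that Andreev reflection with a random phase puts a metal in a different class, now called C. Near the Fermi energy, its levels should be distributed like free fermions against a hard wall. They derived this law from a Gaussian ensemble and argued that microscopic details cannot alter it.

For microscopic models, the analytical evidence has mostly concerned averages of low order. Periodic-orbit theory reproduces the mean density at times well below the Heisenberg time [5]. In networks with random SU(2) rotations, the mean density and conductance are given exactly by classical loops [6–8]. That mapping reaches only certain averages of at most three Green's functions [9], and it does not give the level correlations. We show here how to obtain all of them. We know of no earlier proof of these statistics for a model with short-range couplings.

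Our system lives on a connected graph with $N$ sites and uniformly bounded degree. Each site carries a particle and a hole amplitude. Put
$$
\mathcal C=\mathbf 1\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X^\sharp=\mathcal CX^{\rm T}\mathcal C^{-1}.
$$
The evolutions generated by class C Bogoliubov–de Gennes Hamiltonians on $m$ sites form the compact group ${\rm Sp}(2m)=\{g:g^\sharp=g^\dagger=g^{-1}\}$.

Fix any probability law on ${\rm Sp}(4)$ that has an almost everywhere positive density and is invariant under left and right multiplication by ${\rm SU}(2)\times{\rm SU}(2)$. We call a sample $g$ of this law a gate. In terms of its $2\times2$ blocks, the mean hopping probability is $p=\langle\det g_{21}\rangle\in(0,1)$.

During a period $[0,\beta]$, every edge rings at the times of an independent Poisson process of rate $1/p$. At each ring an independent gate acts on the two ends of the edge, taken in a fixed order. The evolution over one period is
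$$
U=\cdots g_3\,g_2\,g_1D, \tag{1}
$$
where $D$ consists of independent Haar SU(2) rotations of the sites. Neither $\beta$ nor the gate law depends on $N$. The eigenvalues $e^{i\theta}$ of $U$, $-\pi<\theta\le\pi$, come in conjugate pairs. We study the point process $\xi_N=\sum\delta_{N\theta}$ and write $\rho_N$ for its mean density.

To state the prediction of [4], let $0<y_1<y_2<\dots$ be the determinantal process with kernel
$$
\frac{\sin(y-y')}{\pi(y-y')}-\frac{\sin(y+y')}{\pi(y+y')}. \tag{2}
$$
Let $\xi^{\rm C}_\mu$ consist of the points $\pm y_a/\mu$, and let $\xi_0^{\rm C}$ be empty. Its density is
$$
\rho^{\rm C}_\mu(E)=\frac\mu\pi-\frac{\sin2\mu E}{2\pi E}, \tag{3}
$$
which is Eq. (4) of [4] with level spacing $\pi/\mu$. A random $\mu$ is always taken independent of $(y_a)$. By $\xi_N\to\xi$ we mean convergence in distribution for the vague topology, together with convergence of all correlation functions against continuous, compactly supported test functions.

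The classical counterpart of (1) is the interchange permutation $\sigma$. It is the time-ordered product of transpositions performed at rate one on each edge during $[0,\beta]$. Let $n_x$ be the length of the cycle of $x$, and let $o$ be an independent uniform site. We shall recover the known identity [7,8]
$$
\rho_N(E)=\frac1\pi\big\langle1-\cos(2En_o/N)\big\rangle . \tag{4}
$$
Each cycle is traversed twice and enters with a minus sign, just like the periodic orbit described in [4]. On $\mathbb Z^d$, let $\alpha$ be the probability that the origin lies on an infinite cycle of $\sigma$.

**Theorem 1.** *For $d\ge3$ there is $\beta_0(d)$ such that, for every fixed $\beta\ge\beta_0(d)$ and every gate law as above, $\alpha>0$ and $\xi_N\to\xi^{\rm C}_\alpha$ on the tori $(\mathbb Z/L\mathbb Z)^d$ as $N=L^d\to\infty$.*

Behind this is a rigidity of class C that involves no large parameter.

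**Theorem 2.** *Fix any $\beta>0$ and any gate law as above.*

*(a) On a sequence of bounded-degree expanders, every subsequence has a further subsequence along which $\xi_N\to\xi^{\rm C}_\mu$ for some random $\mu\in[0,1]$. If $\rho_N$ converges pointwise, the whole sequence converges, and the law of $\mu$ is determined by $\lim\rho_N=\langle\rho_\mu^{\rm C}\rangle$.*

*(b) Suppose that $\sigma$ has infinitely many infinite cycles on $\mathbb Z^d$. If $\rho_N\to\rho^{\rm C}_\alpha$ pointwise on the $d$-dimensional tori, then $\xi_N\to\xi^{\rm C}_\alpha$.*

In (a), $\mu$ fails to vanish identically exactly when $\sigma$ has macroscopic cycles with positive probability; see [10] for such cycles on random regular graphs. Poisson statistics never occurs on this scale.

Both theorems come from one criterion. An *arc* is a sequence of distinct sites $x,\sigma x,\dots,\sigma^jx$. Let $\Lambda_r(o)$ be the graph ball of radius $r$ around $o$.

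**Theorem 3.** *The conclusions of Theorem 2(a) hold for any sequence of connected bounded-degree graphs such that, for every $\varepsilon>0$,*
$$
\lim_{r\to\infty}\limsup_{N\to\infty}\Pr\big(\text{some arc of more than }\varepsilon N\text{ sites misses }\Lambda_r(o)\big)=0. \tag{5}
$$

The mechanism can be described before any calculation. A large sample contains regions where so many gates act at the end of the period that their product looks like a Haar matrix $V$. Such regions are rare but numerous, so planting one more changes nothing. Seen from the planted region, the rest of the sample is a scattering matrix $S$, and the levels solve $\det(1-VS)=0$. Under (5), $S$ varies slowly with energy in every channel, while its total phase advances at a constant rate. The levels are then a rescaled copy of the eigenphases of $V$.

We begin with the mapping to loops, in the form that we need. The result is that of [6–8], and we include a short proof.

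**Lemma 1.** *For any $2N\times2N$ matrices $X,Y$ with $\|Y\|<1$, the average of $\det(1-XU)/\det(1-YU)$ is unchanged when $U$ is replaced by $\sigma D$.*

*Proof.* Let $\Gamma$ be the action of ${\rm Sp}(2N)$ on $\bigwedge\mathbb C^{2N}\otimes{\rm Sym}\,\mathbb C^{2N}$. This algebra has anticommuting generators $f_{x1},f_{x2}$ and commuting generators $b_{x1},b_{x2}$. Expanded by degree, the ratio is an absolutely convergent series linear in $\Gamma(U)$. It therefore suffices to prove $\langle\Gamma(U)\rangle=\langle\Gamma(\sigma D)\rangle$.

The operator $\langle\Gamma(D)\rangle$ projects onto products of on-site singlets. The singlets at $x$ are spanned by
$$
1,\qquad F_x=f_{x1}f_{x2},\qquad B_x=b_{x1}f_{x2}-b_{x2}f_{x1}.
$$
For a gate $g$ on $\{x,y\}$, the invariance of the gate law shows that $\langle\Gamma(g)\rangle$ acts within the nine-dimensional space of products of singlets at $x$ and $y$.

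The sums $F=F_x+F_y$ and $B=B_x+B_y$ are ${\rm Sp}(4)$ invariant. So the five elements $1,F,F^2,B,FB$, which are even under $x\leftrightarrow y$, are fixed. The singlet part of $\Gamma(g)F_x$ is $(\det g_{xx})F_x+(\det g_{yx})F_y$, and likewise for $B_x$. Unitarity gives $\det g_{xx}=\det g_{yy}=1-\det g_{xy}=1-\det g_{yx}$. Hence the four odd elements
$$
F_x-F_y,\quad B_x-B_y,\quad(F_x-F_y)B,\quad(B_x-B_y)B
$$
are multiplied by $1-2p$. These nine elements form a basis. The averaged gate thus acts as a transposition performed with probability $p$, and thinning the clocks gives $\sigma$. ∎

From now on, $z=e^{i\omega/N}$ with $\omega=E+i\eta$ and $\eta>0$. For a contraction $A$, define
$$
H_A(\omega)=\frac1{2N}{\rm Tr}\,\frac{1+zA}{1-zA}=1+i\partial_\omega\log\det(1-zA). \tag{6}
$$
Its real part is nonnegative. For $A=U$, the real part is $\sum_\lambda\eta/|\omega-\lambda|^2$, summed over the $2\pi N$-periodic extension of $\xi_N$.

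For a Haar matrix $h\in{\rm SU}(2)$ and $j\ge1$, we have $\langle{\rm Tr}\,h^j\rangle=-\delta_{j2}$. Differentiating Lemma 1 in $X$ and summing over cycles gives $\langle H_U\rangle=1-\langle z^{2n_o}\rangle$. This proves (4).

Next let $\Lambda$ be a set of $m$ sites, and let $\Pi$ be the projector onto their $2m$ states. The scattering matrix seen from $\Lambda$ is
$$
S(\omega)=z\,\Pi U(1-z\Pi^\perp U)^{-1}\Pi .
$$
For $v\in{\rm ran}\,\Pi$ one has $\|v\|^2-\|Sv\|^2=(1-|z|^2)\|(1-z\Pi^\perp U)^{-1}v\|^2$. So $S$ is a contraction. Being rational in $z$, it extends continuously to real $\omega$, where it is unitary. For imaginary $\omega$ it is a quaternion matrix, that is, $S^\sharp=S^\dagger$. For every matrix $V$ on ${\rm ran}\,\Pi$,
$$
\det\big(1-z(V\oplus1)U\big)=\det(1-z\Pi^\perp U)\,\det(1-VS). \tag{7}
$$

Comparing coefficients in $V$ and using Lemma 1, we see that every minor of $S$ has the same average for $U$ as for $\sigma D$. For $x\in\Lambda$, let $Ns_x$ be the first return time to $\Lambda$ under $\sigma$. The scattering matrix of $\sigma D$ has one nonzero block in each block row and column, equal to $e^{i\omega s_x}$ times an element of SU(2). Since ${\rm Tr}\,S^\sharp S=2\sum_{x,y}\det S_{xy}$, we get
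$$
\langle\det S\rangle=\Big\langle e^{2i\omega\sum_xs_x}\Big\rangle,\qquad
\big\langle{\rm Tr}(1-S^\sharp S)\big\rangle=2\Big\langle\sum_{x\in\Lambda}(1-e^{2i\omega s_x})\Big\rangle . \tag{8}
$$
For real energies, $S^\sharp(E)=S(-E)^{-1}$. The second average therefore compares the scattering matrix at two different energies, which is where class C helps us.

We now plant the scatterer. For permutations, this device appears in Klippel's proof of the Poisson–Dirichlet law [11].

**Lemma 2.** *Let $\Lambda$ be a connected set of $m$ sites, and let $V$ be an independent Haar element of ${\rm Sp}(2m)$ acting on $\Lambda$. The law of $(V\oplus1)U$ is obtained from that of $U$ by reweighting with a density $h_\Lambda$ that depends only on the edges touching $\Lambda$. If $\Lambda=\Lambda_r(o)$ with $r$ fixed, the total variation distance between the two laws tends to zero as $N\to\infty$.*

*The same statements hold for $\tau\sigma$ and $\sigma$, where $\tau$ is an independent random permutation of $\Lambda$, either uniform or a translate of a fixed transposition on the torus.*

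*Proof.* We first claim that some finite sequence of independent gates inside $\Lambda$ has a product whose law is equivalent to Haar measure. This is clear for $m=2$. For $m>2$, choose $x$ with $\Lambda\setminus\{x\}$ connected, and a spanning tree of $\Lambda$ rooted at $x$. Apply one gate per tree edge, moving away from the root, and call the product $g$.

Each gate spreads the amplitude at a parent over parent and child, with a positive density on the corresponding sphere. So a unit vector $e$ at $x$ is sent to a vector $ge$ whose law is equivalent to the uniform law on the sphere of $\mathbb C^{2m}$. The stabilizer of $e$ is ${\rm Sp}(2m-2)$. Multiplying $g$ on the right by the product constructed for $\Lambda\setminus\{x\}$ proves the claim by induction. After reweighting the joint law of these gates, their product is exactly Haar.

Let $t$ be the last ring on an edge touching $\Lambda$, or $0$ if there is none. Insert the reweighted gates at ordered uniform times in $(t,\beta)$. They commute with all original gates after time $t$, so the new evolution is $(V\oplus1)U$. We have added finitely many points, with absolutely continuous times and marks, to a marked Poisson process. The new configuration therefore has a density $h_\Lambda$, which is local as asserted.

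For balls of fixed radius, only finitely many neighborhoods occur up to isomorphism. The variables $h_{\Lambda_r(x)}$ are thus uniformly integrable with mean one. Each is independent of all but boundedly many of the others. Truncation and a variance bound give $N^{-1}\sum_xh_{\Lambda_r(x)}\to1$ in $L^1$, which is the second assertion. For $\tau\sigma$, insert adjacent transpositions whose product is $\tau$. ∎

We turn to the proof of Theorem 3. Take $\Lambda=\Lambda_r(o)$, where $r=r_N\to\infty$ so slowly that the total variation distances for $V$ and for uniform $\tau$ still tend to zero. Then $m\to\infty$ uniformly in $o$. By (5), $\max_xs_x\to0$ in probability, and all cycles missing $\Lambda$ have length $o(N)$. Pass to a subsequence along which $\sum_xs_x\in[0,1]$ converges in law to some $\mu$.

The cycles of $\tau\sigma$ through $\Lambda$ are formed by joining the $m$ excursions from $\Lambda$ according to a uniform permutation. In a uniform permutation, the members of the cycle of a given element can be sampled by drawing $u$ uniformly from $[0,1]$ and including each other element independently with probability $u$. The conditional variance of the resulting length, divided by $N^2$, is at most $\max s_x$. By Lemma 2, for continuous $f$,
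$$
\langle f(n_o/N)\rangle\to\Big\langle(1-\mu)f(0)+\int_0^\mu f(s)\,ds\Big\rangle,
\qquad\text{so that}\qquad\rho_N\to\langle\rho^{\rm C}_\mu\rangle . \tag{9}
$$
By (4), the limit of $\rho_N$ determines the limit law of $n_o/N$. That law has density $\Pr(\mu>s)$ on $s>0$, so it determines the law of $\mu$.

The next step extracts the energy dependence of $S$ from (8). Take a quaternion polar decomposition $S(i)=W|S(i)|$ with $W\in{\rm Sp}(2m)$, and write
$$
W^{-1}S(\omega)=\frac{1-K(\omega)}{1+K(\omega)} . \tag{10}
$$
The left side is an analytic contraction and is nonnegative at $\omega=i$. By the maximum principle, it never has the eigenvalue $-1$. Hence $K$ is analytic, ${\rm Re}\,K\ge0$, and $K_0:=K(i)\ge0$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma 3.** *We have $\langle{\rm Tr}\,K_0\rangle\le4$ and $K(\omega)=K_0^{1/2}Z(\omega)K_0^{1/2}$, where $\|Z\|$ has a deterministic bound on each compact subset of the upper half-plane. Locally uniformly, $\|K\|_2\to0$ in probability and ${\rm Tr}\,K(\omega)\to-i\mu\omega$ in law.*

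*Proof.* Put $R=S^\sharp S$. For real $E$ this matrix is unitary, so (8) gives
$$
\big\langle\|1-R(E)\|_2^2\big\rangle=2\,{\rm Re}\big\langle{\rm Tr}(1-R(E))\big\rangle\le8E^2\langle\max s_x\rangle\to0 .
$$
The operator norm of $1-R(E)$ is at most 2. Poisson's formula and dominated convergence then give $\langle\|1-R(i)\|\rangle\to0$. Now $R(i)=|S(i)|^2$, so $0\le K_0\le1-R(i)$. Thus $\|K_0\|\to0$ in probability, and (8) gives $\langle{\rm Tr}\,K_0\rangle\le4$.

The Herglotz representation writes $K(\omega)$ as the integral of $-i(1+t\omega)/(t-\omega)$ against a positive matrix measure on $\mathbb R\cup\{\infty\}$ of total mass $K_0$. The kernel is bounded in $t$, locally uniformly in $\omega$. This gives the factorization, and with it $\|K\|_2^2\le C\|K_0\|\,{\rm Tr}\,K_0\to0$.

The analytic functions ${\rm Tr}\,K$ are therefore tight. Let $k$ be a limit in law; then ${\rm Re}\,k\ge0$ and $k(i)$ is real. Since $W^\sharp W=1$ and $\det W=1$, expanding (10) yields
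$$
{\rm Tr}(1-R)=4\,{\rm Tr}\,K+O(\|K\|_2^2),\qquad\det S=\exp\big(-2\,{\rm Tr}\,K+O(\|K\|_2^2)\big).
$$
The variable ${\rm Re\,Tr}(1-R)$ is nonnegative. By (8), its mean is at most $4\eta+4E^2\langle\max s_x\rangle$. Fatou's lemma gives $\langle{\rm Re}\,k(E+i\eta)\rangle\le\eta$.

Letting $\eta\downarrow0$ shows that the Herglotz measure of $k$ almost surely vanishes on $\mathbb R$. Hence $k(\omega)=-i\mu'\omega$ for some random $\mu'\ge0$. Finally, $|\det S|\le1$, so the first identity in (8) gives $\langle e^{-2\eta\mu'}\rangle=\langle e^{-2\eta\mu}\rangle$ for all $\eta>0$. Thus $\mu'$ has the law of $\mu$. ∎

We can now close the region with the Haar matrix $V$. Given $U$ and $o$, the matrix $V'=VW$ is again Haar. With $X=(1+V')/(1-V')$, Eq. (10) gives
$$
\det(1-VS)=\det(1-V')\,\frac{\det(1+XK)}{\det(1+K)} . \tag{11}
$$

**Lemma 4.** *In law, locally uniformly in the upper half-plane,*
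$$
\frac{\det(1+XK)}{\det(1+K)}\to e^{i\mu\omega}\prod_{a\ge1}\Big(1-\frac{\mu^2\omega^2}{y_a^2}\Big). \tag{12}
$$

*Proof.* The denominator is $\exp({\rm Tr}\,K+o(1))$, which accounts for the exponential.

Under conjugation by ${\rm Sp}(2m)$, the traceless matrices split into two irreducible representations, of dimensions $m(2m+1)$ and $m(2m-1)-1$. Both exceed $m^2$ when $m\ge2$. For Haar $g$, traceless $Y$ and arbitrary $A$, Schur orthogonality gives
$$
\big\langle|{\rm Tr}(gYg^{-1}A)|^2\big\rangle\le\|Y\|_2^2\,\|A\|_2^2/m^2 . \tag{13}
$$

Let $\theta_{\pm a}=\pm\theta_a$, with $0<\theta_1<\dots<\theta_m$, be the eigenphases of $V'$. The eigenvectors $\varphi_a$ may be taken as the columns of an independent Haar matrix. The eigenvalues of $X$ are $i\cot(\theta_a/2)$.

By Weyl's formula, the positive phases are determinantal with kernel $(2/\pi)\sum_{j=1}^m\sin j\theta\,\sin j\theta'$ [12]. So the points $m\theta_a$ have density at most $2/\pi$, and they converge to $(y_a)$, independently of ${\rm Tr}\,K$ in the limit. Put
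$$
t_J=8\sum_{a>J}(m\theta_a)^{-2}.
$$
The density bound shows that $t_0$ is tight, and that $t_J\to0$ in probability as $J\to\infty$, uniformly in $m$.

Let $X_J$ be the part of $X$ with $|a|\le J$. Apply (13) to the traceless part of $K$. By Lemma 3,
$$
2m\,\varphi_a^\dagger K\varphi_b-\delta_{ab}{\rm Tr}\,K\to0
$$
in probability, for fixed $a,b$. As $\det(1+X_JK)$ is a $2J\times2J$ determinant in these entries, it converges to $\prod_{a\le J}(1-\mu^2\omega^2/y_a^2)$.

The remainder $Y=X-X_J$ is traceless, and $\|Y\|_2^2\le m^2t_J$. Average over the eigenvectors, using (13) in an eigenbasis of $K_0$:
$$
\big\langle\|K_0^{1/2}YK_0^{1/2}\|_2^2\big\rangle_\varphi\le t_J({\rm Tr}\,K_0)^2,\qquad
\big\langle|{\rm Tr}\,YK|^2\big\rangle_\varphi\le t_J\|K\|_2^2 .
$$
The same bounds hold for $X_J$, with $t_0$ in place of $t_J$.

Now $\det(1+XK)=\det(1+K_0^{1/2}XK_0^{1/2}Z)$. The function $A\mapsto\det(1+A)e^{-{\rm Tr}A}$ is Lipschitz on Hilbert–Schmidt balls, uniformly in the dimension [13]. Therefore $\det(1+XK)-\det(1+X_JK)\to0$ in probability, as first $N$ and then $J$ tend to infinity. The errors estimated in mean square are analytic in $\omega$, so Cauchy's formula makes these estimates locally uniform. ∎

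Equation (12) displays the predicted levels. We must still exclude extra levels that couple too weakly to $\Lambda$ to be seen.

Put $\tilde U=(V\oplus1)U$. The number $H_U(i)$ is positive, with mean at most one. By Lemma 2, the functions $H_{\tilde U}$ are therefore tight. Pass to a subsequence along which they converge to some $H$, jointly with (12). The level process of $\tilde U$ then converges vaguely to the Herglotz measure $\xi$ of $H$. By Lemma 2, $\xi$ is also the limit in law of $\xi_N$.

Take the logarithmic derivative of (7) and use ${\rm Re}\,H_{\Pi^\perp U}\ge0$. The limit in (12) has no zeros in the upper half-plane, so (6) and (11) give
$$
{\rm Re}\,H(E+i\eta)\ge-\mu+\sum_{\lambda\in\xi^{\rm C}_\mu}\frac\eta{(E-\lambda)^2+\eta^2}.
$$
Multiplying by $\eta$ and letting $\eta\downarrow0$ shows that $\xi\ge\xi_\mu^{\rm C}$. On the other hand, (9) and Fatou's lemma show that the mean measure of $\xi$ is at most that of $\xi^{\rm C}_\mu$. Hence $\xi=\xi_\mu^{\rm C}$ almost surely.

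For the correlation functions, we bound moments by spectral averaging, as in [14]. Take $\Lambda=\{x\}$ and let $h$ be a Haar SU(2) rotation at $x$. The $xx$ block of $(1-zhU)^{-1}$ is $(1-hS)^{-1}$. For $j\ge1$,
$$
\langle{\rm Tr}(hS)^j\rangle_h=-\delta_{j2}\det S .
$$
Indeed, this polynomial identity holds for real multiples of SU(2) matrices, and hence for all $2\times2$ matrices. So the trace of the $xx$ block of $(1+zhU)/(1-zhU)$ has $h$-average $2-2\det S$, with real part at most 4. The averaged spectral weight at $x$ of a rescaled interval $I$ is thus at most $2|I|/\pi N$, for every fixed $U$.

The same holds for $Uh$, which has the law of $U$. Multiplication by $h$ is a rank-two perturbation and changes the number of levels in $I$ by at most two. Summing the spectral weights over $x$ gives
$$
\langle\xi_N(I)^{j+1}\rangle\le\frac{2|I|}\pi\big\langle(\xi_N(I)+2)^j\big\rangle .
$$
All moments are therefore bounded uniformly in $N$, and all correlation functions converge. Since the limiting density determines the law of $\mu$, Theorem 3 is proved. ∎

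What remains is classical: we have to verify (5). On expanders this takes a few lines. Cut every cycle longer than $\varepsilon N$ into consecutive blocks of between $\varepsilon N/4$ and $\varepsilon N/2$ sites. There are at most $4/\varepsilon$ blocks, and every arc of more than $\varepsilon N$ sites contains one. By expansion, the $r$-neighborhood of a block misses a fraction of the graph that tends to zero as $r\to\infty$, uniformly in $N$. A union bound gives (5), and Theorem 2(a) follows. ∎

On a torus, a long arc could in principle stay in one part of the sample. We first exclude cycles that fill space.

**Lemma 5.** *If $\sigma$ has infinitely many infinite cycles on $\mathbb Z^d$, then almost surely each has density zero.*

*Proof.* Every cycle has a density along the balls $\Lambda_r(0)$. To see this, attach independent signs to the cycles, as in [15]. The ergodic theorem makes the average sign converge, and it still converges after the sign of one cycle is reversed.

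By ergodicity, the ordered list of positive densities is deterministic. The insertion in Lemma 2 also works on $\mathbb Z^d$, so the law of $(xy)\sigma$ is absolutely continuous with respect to that of $\sigma$. Hence $(xy)\sigma$ has the same list.

If $x,y$ lie on distinct infinite cycles $\gamma,\gamma'$, the transposition exchanges their forward halves. The two new cycles must have the same pair of densities as the old ones. So one half of $\gamma$ has upper density at most the density of $\gamma'$. There are infinitely many choices of $\gamma'$, and their densities sum to at most one. Thus one half of $\gamma$ has density zero.

Let $\mathcal A$ be the event that the cycle of $0$ is infinite and its forward half has density zero. This property does not depend on the point at which the cycle is cut. Translation invariance gives
$$
\Pr(\mathcal A,\ y\text{ is ahead of }0)=\Pr(\mathcal A,\ -y\text{ is behind }0).
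$$
Averaging over $y\in\Lambda_r(0)$ shows that the whole cycle has density zero on $\mathcal A$. The case of the backward half is symmetric. ∎

We now prove Theorem 2(b). The balance between joining and cutting, and the second-moment comparison that follows it, are adapted from [11].

By (4), the hypothesis says that $n_o/N$ converges in law to $(1-\alpha)\delta_0$ plus Lebesgue measure on $(0,\alpha)$. Write $\Pr_\infty$ for probabilities on $\mathbb Z^d$. For fixed $M$ and $0<\delta<\alpha$, local convergence gives
$$
\Pr(M<n_o\le\delta N)\to{\Pr}_\infty(M<n_0<\infty)+\delta . \tag{14}
$$
Call a cycle long if it has more than $\delta N$ sites. For fixed $x\ne y$, define three probabilities:

- $a$, that $x$ and $y$ lie on different long cycles;
- $b$, that they lie on the same long cycle;
- $c$, that they lie on one cycle which $(xy)$ cuts into two long cycles.

In the next two paragraphs, errors vanish as $N\to\infty$ and then $\delta\to0$.

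There are at most $1/\delta$ long cycles. By Lemma 2 and translation invariance, multiplication by $(xy)$ changes their mean number by $o(1)$. Apart from the events counted by $a$ and $c$, the number changes only if $n_x$ or $n_y$ lies in $(\delta N/2,2\delta N]$. This has probability $O(\delta)$. Hence $c=a+o(1)$.

On the event counted by $b-c$, one of the two pieces has at most $\delta N$ sites. Lengths in $(M,\delta N]$ have negligible probability as $M\to\infty$. This follows from (14), since the density in Lemma 2 is one fixed integrable function. Shorter pieces are local, so $b-c\le\Pr_\infty(x,y\text{ lie on one infinite cycle})+o(1)$. Also $a+b\le\Pr_\infty(n_x=n_y=\infty)+o(1)$. Adding these relations gives
$$
2b\le{\Pr}_\infty(n_x=n_y=\infty)+{\Pr}_\infty(x,y\text{ lie on one infinite cycle})+o(1).
$$

Average this inequality over $x,y\in\Lambda=\Lambda_r(o)$, and let $r\to\infty$ last. The ergodic theorem and Lemma 5 give
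$$
\Big\langle\sum_{\gamma\text{ long}}\frac{|\gamma\cap\Lambda|^2}{|\Lambda|^2}\Big\rangle\le\frac{\alpha^2}2+o(1).
$$
Given $\sigma$, the mean of $|\gamma\cap\Lambda|/|\Lambda|$ is $|\gamma|/N$. Moreover $\langle\sum_\gamma|\gamma|^2/N^2\rangle=\langle n_o/N\rangle\to\alpha^2/2$, and short cycles contribute at most $\delta$ to this sum. The sum of the variances therefore tends to zero. In particular,
$$
\Big\langle\sum_{\gamma\cap\Lambda=\emptyset}|\gamma|^2/N^2\Big\rangle\to0\qquad(N\to\infty,\text{ then }r\to\infty). \tag{15}
$$
It follows that $\langle\sum_xs_x\rangle\ge\alpha-o(1)$.

Now multiply $\sigma$ by a uniform permutation $\tau$ of $\Lambda$. Two distinct excursions fall in one cycle of $\tau\sigma$ with probability $1/2$. By Lemma 2,
$$
\frac{\alpha^2}2+o(1)\ge\frac12\Big\langle\Big(\sum_xs_x\Big)^2+\sum_xs_x^2\Big\rangle\ge\frac{\alpha^2}2+\frac12\Big\langle\sum_xs_x^2\Big\rangle-o(1).
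$$
So $\langle\sum s_x^2\rangle\to0$. An arc missing $\Lambda$ lies either within an excursion or on a cycle missing $\Lambda$. Together with (15), this proves (5). Theorem 3 applies, and the limiting density identifies $\mu=\alpha$. ∎

For Theorem 1 we use three results of Klippel [11]: Theorem 1.4, Theorem 1.1 and Lemma 2.1 of that paper, respectively. The first two hold for $d\ge3$ and $\beta\ge\beta_*(d)$.

- **(K1)** On the torus, the ordered cycle lengths of $\sigma$, divided by $N$, converge in law in $\ell^2$ to $\alpha$ times a Poisson–Dirichlet sequence with parameter one.
- **(K2)** We have $\alpha>0$. For every finite nonempty $A\subset\mathbb Z^d$, all sites of $A$ lie on finite cycles with probability at most $(C_d|A|\beta^{-d/2})^{|A|}$.
- **(K3)** Consider a finite directed network of independent switches, each of which passes or exchanges two strands. For distinct inputs and a fixed set of outputs, the probability that all these inputs reach the set is at most the product of the individual probabilities.

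A size-biased term of the Poisson–Dirichlet sequence is uniform on $(0,1)$. So (K1) and (4) give $\rho_N\to\rho_\alpha^{\rm C}$. By Theorem 2(b), the following lemma completes the proof of Theorem 1.

**Lemma 6.** *For $d\ge3$ and all sufficiently large $\beta$, almost surely $\sigma$ has infinitely many infinite cycles on $\mathbb Z^d$.*

The Markov representation and the induction over pins used below are those of [11], where they are credited to work on the Heisenberg ferromagnet. With (K2) available, an energy estimate can replace the Nash inequality used there. The tree-like test sets follow Ráth [16].

*Proof.* Constants $C$ depend only on $d$. Distances are in the sup norm, and $B(c,r)$ is the cube of radius $r$ around $c$. Sites at distance one are called $*$-adjacent.

*Step 1: pins and holes.* Fix a box $\mathcal B$ and an integer $n$, and put $q=\beta/n$. For $j\in\mathbb Z_n$, let $\sigma_j$ be a sweep through the edges of $\mathcal B$ in a fixed order, each transposition being switched on independently with probability $q$. Define the permutation $\Upsilon(x,j)=(\sigma_jx,j+1)$ of $\Omega=\mathcal B\times\mathbb Z_n$. As $n\to\infty$, the switches converge to the Poisson clocks. In this proof, $o(1)$ refers to that limit at fixed $\mathcal B$ and $\beta$, uniformly in all other choices.

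A *pin set* is a set $P\subset\Omega$ containing the boundary sites of $\mathcal B$ at all times. Its *holes* are the points on cycles of $\Upsilon$ that miss $P$. Let $O_j(P)$ be the set of holes at time $j$. Outside an event of probability $o(1)$, these cycles are finite cycles of the process on $\mathbb Z^d$. By (K2) and cyclic symmetry in time,
$$
\Pr\big(A\subset O_j(P)\big)\le(C|A|\beta^{-d/2})^{|A|}+o(1). \tag{16}
$$

*Step 2: a Markov chain.* Condition on the holes and on the states of the switches that they meet. Let $Q$ be the doubly stochastic matrix obtained from $\Upsilon$ by keeping those switches and averaging the others with their original probabilities. We claim that the conditional law of the first return to $P$, from any point of $P$, is that of the Markov chain $Q$.

Let $G$ be the set of points that are neither pins nor holes. The only constraint on the remaining switches is that $\Upsilon$ have no cycle inside $G$. Its indicator is $\det(1-\Upsilon_{GG})$. The indicator that, in addition, $v\in P$ first returns at $v'\in P$ is
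$$
\det\begin{pmatrix}\Upsilon_{v'v}&-\Upsilon_{v'G}\\ \Upsilon_{Gv}&1-\Upsilon_{GG}\end{pmatrix}.
$$
Each switch enters as a rank-one perturbation, so both determinants are affine in each switch variable. Averaging therefore replaces $\Upsilon$ by $Q$. The ratio of the two averages is $Q_{v'v}+Q_{v'G}(1-Q_{GG})^{-1}Q_{Gv}$, as claimed.

*Step 3: test sets.* Put $\ell=\lceil\beta^2\rceil$, $L_k=20^k\ell$, $w=28d$ and $\epsilon=\beta^{-1/4}$. A *skeleton* of generation 0 is a single point of $L_0\mathbb Z^d$, its root. A skeleton of generation $k$ with root $c\in L_k\mathbb Z^d$ is the union of two skeletons of generation $k-1$, whose roots lie within $2L_k$ of $c$ and at least $L_k/2$ apart.

Such a skeleton has $2^k$ points, which we call leaves. Leaves in different halves are at least $L_k/4$ apart. Any two leaves are at least $10\ell$ apart, and
$$
\sum_{c,c'\text{ leaves}}(1+|c-c'|)^{2-d}\le C2^k. \tag{17}
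$$
A *test set* is formed by choosing a $*$-connected set of $w$ sites in $B(c,\ell)$ for each leaf $c$. There are at most $(C\ell^d)^{2^k}$ test sets of generation $k$ with a given root.

Let $\mathcal H\ni x$ be $*$-connected, with at least $w$ sites. It contains a test set of generation 0 rooted at a point of $L_0\mathbb Z^d$ nearest to $x$. If its diameter is at least $2L_k$, it contains one of generation $k$ rooted at a point of $L_k\mathbb Z^d$ nearest to $x$. This follows by induction, applied to $x$ and to a site of $\mathcal H$ at distance $L_k$ from $x$.

We shall prove, for every pin set $P$, time $j$ and test set $A$, that
$$
\Pr\big(A\subset O_j(P)\big)\le\epsilon^{|A|}. \tag{18}
$$
Let $\mathcal H_j(x)$ be the $*$-cluster of $x$ in $O_j(P)$. If (18) holds for $P$ and $\beta$ is large, then
$$
\langle|\mathcal H_j(x)|^2\rangle\le w^2+\sum_{k\ge0}(CL_{k+1})^{2d}(C\ell^d\epsilon^w)^{2^k}\le C, \tag{19}
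$$
because $\ell^{3d}\epsilon^w\le C\beta^{-d}$.

*Step 4: the induction.* We use downward induction on the number of pins, starting from the trivial case $P=\Omega$. To prove (18) for a pin set $P_0$, we may take $j=0$ and assume that $A\times\{0\}\subset\Omega\setminus P_0$. Then (18) and (19) hold for the larger set $P=P_0\cup(A\times\{0\})$.

Let $\mathcal R$ be the number of points of $A\times\{0\}$ whose first return to $P$ lies in $A\times\{0\}$. We claim that
$$
\langle\mathcal R\rangle\le\epsilon|A|. \tag{20}
$$
If $A\subset O_0(P_0)$, all these points return in this way. So (20), (K3) and the inequality of arithmetic and geometric means give (18) for $P_0$.

*Step 5: an energy bound.* To prove (20), condition as in Step 2. Start one Markov walker at each point of $A\times\{0\}$. Let $u_j(x)$ be the expected total number of visits to $(x,j)$ before the walkers first return to $P$. Write $Q_j$ for the kernel of sweep $j$.

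Then $u=1$ on $A\times\{0\}$, $u=0$ on $P_0$ and on the holes, and $u_{j+1}=Q_ju_j$ off $P$. Double stochasticity gives $0\le u\le1$. Extend $u_j$ by zero outside $\mathcal B$. Summing around the period gives
$$
\sum_j\big(\|u_j\|^2-\|Q_ju_j\|^2\big)\le|A|.
$$

Call a sweep quiet if all its switches are off. The expected fraction of other sweeps is $o(1)$. Let $\mathcal E_j$ be the sum of $|\nabla_eu_j|^2$ over edges $e$ not touching $O_j(P)$. In a quiet sweep, the summand above is $2q\mathcal E_j+O(q^2)$, with a constant depending only on $\mathcal B$. All summands are nonnegative, so
$$
\frac1n\sum_{j\text{ quiet}}\mathcal E_j\le\frac{|A|}{2\beta}+o(1). \tag{21}
$$

For each $0\le j<n$, the conditional mean of $\mathcal R$ is at most $\sum_{x\in A}(Q_{n-1}\cdots Q_ju_j)(x)$. Each term averages $u_j$ over a backward walk from $x$. That walk uses only switches that are on in the original configuration or in an independent copy. Counting time-ordered paths, it moves a distance $\ell$ with unconditional probability at most $(4d\beta)^\ell/\ell!+o(1)\le1/\beta$. Consequently
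$$
\langle\mathcal R\rangle\le\frac wn\sum_j\Big\langle\sum_{c\text{ leaf}}\max_{B(c,2\ell)}u_j\Big\rangle+\frac{|A|}\beta . \tag{22}
$$

*Step 6: bounding the maxima.* Fix $j$, and let $k$ be the generation of $A$. Fill each $*$-cluster of holes by adding the finite nearest-neighbor components of its complement. The filled clusters are nested or disjoint. Call a leaf $c$ *good* if every cluster meeting $B(c,4\ell)$ has fewer than $2d$ sites and no cluster surrounds that cube.

By (16), the first condition fails with probability at most $C\ell^d\beta^{-d^2}+o(1)$. A surrounding cluster contains a site $c+te_1$ with $t>4\ell$ and has at least $t$ sites. By (19), such a cluster exists with probability at most $C/\ell$. Since $d\ge3$, a leaf is bad with probability at most $C/\beta+o(1)$.

Fewer than $2d$ sites cannot enclose a site. So for a good leaf, the sites of $B(c,2\ell)$ that are not holes lie outside all filled clusters.

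For a cluster $\mathcal H$, let $\partial\mathcal H$ be the set of sites outside its filling that are $*$-adjacent to $\mathcal H$. This set contains no holes, has at most $3^d|\mathcal H|$ sites, and is nearest-neighbor connected [17]. Define $\tilde u$ by replacing $u_j$, on each maximal filled cluster, by its value at one site of $\partial\mathcal H$. Summing gradients along paths in $\partial\mathcal H$ and using the Cauchy–Schwarz inequality gives
$$
\sum_e\frac{|\nabla_e\tilde u|^2}{(1+|\mathcal H(e)|)^2}\le C\mathcal E_j ,
$$
where $\mathcal H(e)$ is the cluster touched by $e$, or is empty if there is none.

For each good leaf, choose a site $x_c\in B(c,2\ell)$ that maximizes $u_j$ and is not a hole. The gradient bound for the lattice Green's function gives
$$
u_j(x_c)=\tilde u(x_c)\le C\sum_e(1+|e-x_c|)^{1-d}|\nabla_e\tilde u|.
$$
Hence $\sum_{c\text{ good}}u_j(x_c)\le C(\mathcal W_j\mathcal E_j)^{1/2}$, where
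$$
\mathcal W_j=\sum_e(1+|\mathcal H(e)|)^2\Big(\sum_{c\text{ good}}(1+|e-x_c|)^{1-d}\Big)^2 .
$$

For a given $e$, at most one leaf has $e\subset B(c,4\ell)$, and then $|\mathcal H(e)|<2d$. These terms contribute at most $C2^k$, since $2(d-1)>d$. In the other terms we may replace $x_c$ by the deterministic point $c$, at the cost of a constant. We then use (19), the bound
$$
\sum_e(1+|e-c|)^{1-d}(1+|e-c'|)^{1-d}\le C(1+|c-c'|)^{2-d},
$$
and (17). The result is $\langle\mathcal W_j\rangle\le C2^k$.

Insert this in (22), using (21) for quiet sweeps and $u\le1$ for bad leaves and for the other sweeps. Since $|A|=w2^k$, we obtain $\langle\mathcal R\rangle\le C\beta^{-1/2}|A|+o(1)$. For large $\beta$, and then large $n$, this proves (20) and closes the induction.

*Step 7: counting cycles.* Apply (20) with only the boundary pinned in $P_0$. Let $n\to\infty$ and then $\mathcal B\uparrow\mathbb Z^d$. On average, at least $(1-\epsilon)|A|$ sites of $A$ have forward orbits that never return to $A$. These sites lie on distinct infinite cycles. Test sets can be arbitrarily large, and the number of infinite cycles is almost surely constant by ergodicity. That number is therefore infinite. ∎

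To conclude, we note what the argument needs and what it leaves open. The Poisson timing supplies arbitrarily large chaotic regions, and the on-site invariance supplies the averages (8). We have not treated static Schrödinger operators, energies away from the Fermi level, or tori at intermediate $\beta$, where the hypotheses of Theorem 2(b) are unverified. Within this model, the reasoning of [4] is borne out in a strong form. The coherent propagation of a single particle–hole pair, which enters through (4) and (8), suffices to fix the entire level statistics at the Fermi energy.
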